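# Mean-Square Stability of Diffusion LMS over Directed Networks under Conditional Moment Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mean-square convergence theorem of Cattivelli and Sayed for diffusion LMS assumes temporally independent regressors, and its step-size condition ignores the combination weights. We take the weights into account, and replace temporal independence by bounds on conditional second and fourth moments, with the nodes conditionally independent given the past. For any primitive combination matrix, we define a step-size region by a linear matrix inequality whose size does not depend on the filter length. In its interior, the time-averaged excess error obeys an explicit bound and, under joint excitation, the filter is exponentially mean-square stable. When measurements are not shared, the region is exact up to its boundary: at every point outside it, for all sufficiently long filters, some bounded, stationary, geometrically mixing regressors within the same moment bounds cause exponential mean-square divergence. If, in addition, the nodes have common moment bounds and step-size and the weights are vertex-transitive, the exact step-size limit is at least 4/5 of the limit for independent white regressors. The constant 4/5 is optimal.**

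***Index Terms*—Adaptive networks, dependent regressors, diffusion LMS, linear matrix inequalities, mean-square stability.**

## I. Introduction

We ask how large the step-sizes of a diffusion LMS network can be. In such a network, $N$ nodes estimate a vector $w^o$ of length $M$ by alternating LMS updates with averaging over their neighbors [1], [2].

Cattivelli and Sayed [1, Theorem 2] give a sufficient condition for mean-square convergence when the regressors are independent in time and space. The condition is stability of a matrix $\bar F$ that describes the network with the averaging steps removed. This leaves two questions. How far does averaging enlarge the set of stable step-sizes? And how much of that enlargement survives when the regressors are dependent in time?

Later work addresses these questions separately. The stability conditions of [3]–[5] either do not involve the combination weights or require sufficiently small step-sizes, apart from the test of a matrix of order $N^2M^2$ that applies to a known law of independent data. Conditional moment bounds on the gradient noise appear in [3]. Correlated regressors are treated by Piggott and Solo [6] and, for normalized filters, by Xie and Guo [7], with step-sizes in the small-step or stand-alone range.

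The closest work on the effect of averaging is that of Vogels, Hendrikx, and Jaggi [8], [9]. They introduce an *effective number of neighbors*, compute the exact rate for independent isotropic Gaussian data on regular symmetric networks, and give sufficient step-size conditions for convex costs. Their proofs use independent samples and symmetric weights. Recent analyses of decentralized stochastic gradient descent sharpen the dependence of the error on the topology [10], [11], but do not locate the stability boundary.

This paper answers both questions for regressors that satisfy conditional moment bounds and are conditionally independent across nodes (Assumption 1). The combination matrix need only be primitive. It may be directed and non-normal, and it need not have any symmetry. The results are as follows.

1. One linear matrix inequality (LMI) defines a region $\mathcal R$ of step-sizes. In its interior we bound the excess error. Under joint excitation we also prove exponential mean-square stability (Theorem 1).
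2. Without measurement sharing, every point outside $\mathcal R$ is unstable for some admissible data, provided $M$ exceeds an explicit threshold (Theorem 2). Thus no larger open region is valid for all filter lengths.
3. Without measurement sharing, and with common bounds and step-size on a vertex-transitive network, the exact limit is between $4/5$ and $1$ times the limit for independent white regressors. The constant $4/5$ cannot be increased (Theorem 3).

Several of our tools are known. Weighted energy relations are standard in adaptive filtering [12]. LMI certificates for gradient methods are developed in [13]. Converses obtained by convex separation go back to robust control [14], and the construction of worst cases from Gram matrices is the basis of performance estimation [15], including its stochastic and decentralized forms [16], [17]. The step particular to this paper is to turn the failure of a one-step certificate into a stationary process of LMS regressors, of fixed finite length, that destabilizes the network for all time.

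Section II states the model and defines $\mathcal R$. Section III proves stability and the converse. Section IV derives explicit conditions on the weights, and Section V works out examples.

## II. Problem Formulation

### A. The General Diffusion Filter

At time $i\ge0$, node $k$ observes a $1\times M$ regressor $u_{k,i}$ and the scalar

$$d_k(i)=u_{k,i}w^o+v_k(i).\tag{1}$$

Starting from $w_{k,-1}=0$, it runs the filter of [1]:

$$\begin{aligned}
\phi_{k,i-1}&=\sum_l p_{1,l,k}\,w_{l,i-1},\\
\psi_{k,i}&=\phi_{k,i-1}+\mu_k\sum_l s_{l,k}\,u_{l,i}^*\,[d_l(i)-u_{l,i}\phi_{k,i-1}],\\
w_{k,i}&=\sum_l p_{2,l,k}\,\psi_{l,i}.
\end{aligned}\tag{2}$$

The step-sizes $\mu_k$ are positive. The matrices $P_1,P_2,S$ are non-negative with unit column sums, and no row of $S$ is zero. Taking $P_1=I$ gives the adapt-then-combine (ATC) filter, and taking $P_2=I$ gives the combine-then-adapt filter. Measurements are not shared when $S=I$.

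Throughout, $A=P_2P_1$ is assumed *primitive*. This holds, for example, when its graph is strongly connected and has a self-loop. Let $\pi>0$ satisfy $A\pi=\pi$ and $\mathbb 1^T\pi=1$, and put $\Pi=\mathrm{diag}(\pi)$. Then $A^t\to\pi\mathbb 1^T$.

Inequalities between Hermitian matrices refer to the semidefinite order. For a real symmetric $N\times N$ matrix $K$, we write $\|x\|_K^2$ for $x^*Kx$, or for $x^*(K\otimes I_M)x$ when $x$ has $N$ blocks of length $M$.

### B. Modeling Assumptions

Let $\{\mathcal F_i\}_{i\ge-1}$ be a filtration to which the data are adapted. Fix constants $0<\lambda_k\le\zeta_k$, and put $m_k=\zeta_k/\lambda_k$.

*Assumption 1 (Conditional moments):* Given $\mathcal F_{i-1}$, the pairs $(u_{k,i},v_k(i))$ are independent over $k$. Given $\mathcal F_{i-1}$ and $u_{k,i}$, the noise $v_k(i)$ has mean zero and variance at most $\sigma_k^2$. Moreover, almost surely,

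$$\begin{aligned}
R_{k,i}\triangleq \mathrm E[u_{k,i}^*u_{k,i}\mid\mathcal F_{i-1}]&\le\lambda_kI,\\
\mathrm E[\|u_{k,i}\|^2u_{k,i}^*u_{k,i}\mid\mathcal F_{i-1}]&\le\zeta_kR_{k,i}.
\end{aligned}\tag{3}$$

The second bound is a conditional form of a standard assumption in least-squares stochastic approximation [18]. Taking its trace and applying Jensen's inequality gives $\mathrm{Tr}R_{k,i}\le\zeta_k$. Hence the convention $\lambda_k\le\zeta_k$ costs nothing.

*Assumption 2 (Joint excitation):* There are $T\ge1$ and $\delta>0$ such that, for every $i$, almost surely,

$$\sum_{j=i+1}^{i+T}\sum_{k=1}^N\mathrm E[u_{k,j}^*u_{k,j}\mid\mathcal F_i]\ge\delta I.\tag{4}$$

This is a uniform version of the cooperative information condition of [7].

The independent data of [1], with positive-definite covariances and finite fourth moments, satisfy both assumptions. For zero-mean Gaussian regressors with covariance $R_k$, one may take $\lambda_k=\lambda_{\max}(R_k)$ and $\zeta_k=\mathrm{Tr}R_k+b\lambda_k$. Here $b=1$ for circular complex data and $b=2$ for real data.

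Assumption 1 also allows the law of a regressor to depend on all past regressors and noises. It includes, for instance, Gaussian regressors modulated by a finite Markov chain. It excludes Gaussian autoregressions, whose conditional second moments are unbounded.

### C. The Step-Size Region

Let $K$ be real symmetric. Consider vectors $\psi,y_1,\ldots,y_N\in\mathbb R^N$, where the entry $y_{l,k}$ of $y_l$ vanishes whenever $s_{l,k}=0$. Set $x=A^T\psi$ and $y=\sum_ly_l$. We require that, for all such vectors,

$$\|\psi\|_K^2-\|x-y\|_K^2-2y^T\Pi x
+\sum_l\left[\sum_{k:\,s_{l,k}>0}\frac{2\pi_k\,y_{l,k}^2}{\mu_ks_{l,k}\lambda_l}-(m_l-1)\|y_l\|_K^2\right]\ge0.\tag{5}$$

The region $\mathcal R$ is the set of positive vectors $\mu=(\mu_1,\ldots,\mu_N)$ for which some $K$ satisfies (5). For $S=I$, the condition is equivalent to the $2N\times2N$ inequality

$$\boxed{\begin{bmatrix}K-AKA^T&A(\Pi-K)\\[2pt](\Pi-K)A^T&\ \mathrm{diag}\left\{\dfrac{2\pi_k}{\mu_k\lambda_k}-(m_k-1)K_{kk}\right\}-K\end{bmatrix}\ge0.}\tag{6}$$

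Condition (5) is jointly affine in $K$ and the reciprocals $1/\mu_k$. Therefore $\mathcal R$ is convex in these reciprocals. The supremum $\mu^\star$ of the common step-sizes in $\mathcal R$ is found by one semidefinite program, whatever the value of $M$.

Reducing any step-size preserves (5). Consequently, $\mu$ is interior to $\mathcal R$ if, and only if, $\mu/\theta\in\mathcal R$ for some $0<\theta<1$.

Every solution of (5) satisfies

$$K\mathbb 1=\pi,\qquad K\ge\pi\pi^T\ge0.\tag{7}$$

Indeed, the non-negative form (5) vanishes at $\psi=\mathbb 1$, $y_l=0$. Its derivatives in the $y_{l,k}$ must vanish there, which gives $K\mathbb 1=\pi$. Setting all $y_l=0$ gives $K\ge AKA^T$. Iterating, $K\ge A^tK(A^T)^t\to\pi\pi^T$.

## III. Performance Analysis

Let $\tilde\psi_i$, $\tilde\phi_i$, and $\tilde w_i$ stack the errors $w^o-\psi_{k,i}$, $w^o-\phi_{k,i}$, and $w^o-w_{k,i}$. Put $D_l=\mathrm{diag}\{\mu_1s_{l,1},\ldots,\mu_Ns_{l,N}\}$ and $\tilde\psi_{-1}=\mathbb 1\otimes w^o$. Then (1) and (2) give

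$$\begin{aligned}
\tilde\phi_{i-1}&=(A^T\otimes I)\tilde\psi_{i-1},\\
\tilde\psi_i&=\tilde\phi_{i-1}-\sum_l\Big[(D_l\otimes u_{l,i}^*u_{l,i})\tilde\phi_{i-1}+(D_l\mathbb 1)\otimes u_{l,i}^*v_l(i)\Big].
\end{aligned}\tag{8}$$

The mean-square deviation (MSD) of node $k$ is $\mathrm E\|\tilde w_{k,i}\|^2$. Its excess mean-square error (EMSE) is $\mathrm E|u_{k,i}\tilde w_{k,i-1}|^2$. We also use

$$e_i=\sum_{l,k}q_{l,k}\,\mathrm E|u_{l,i}\tilde\phi_{k,i-1}|^2,\qquad q_{l,k}=\pi_k\mu_ks_{l,k}.\tag{9}$$

For ATC with $S=I$, this is a weighted sum of the EMSEs of the nodes.

Write $\sigma^2=\max_k\sigma_k^2$. By (3), there is a constant $C$, independent of $M$ and $i$, such that

$$\mathrm E\|\tilde\psi_i-\tilde\phi_{i-1}\|^2\le C(e_i+\sigma^2),\qquad e_i\le C\,\mathrm E\|\tilde\phi_{i-1}\|^2.\tag{10}$$

In particular, (8) preserves square integrability.

### A. Variance Relation

*Lemma 1:* Let Assumption 1 hold, and let $K$ satisfy (5) at the step-sizes $\mu/\theta$, where $0<\theta<1$. Every adapted, square-integrable solution of (8) satisfies

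$$\mathrm E\|\tilde\psi_i\|_K^2\le\mathrm E\|\tilde\psi_{i-1}\|_K^2-2(1-\theta)e_i+2\theta\sum_{l,k}q_{l,k}\sigma_l^2.\tag{11}$$

*Proof:* Condition on $\mathcal F_{i-1}$, and abbreviate $\psi=\tilde\psi_{i-1}$, $x=\tilde\phi_{i-1}$, and $R_l=R_{l,i}$. Define

$$C_l=D_lKD_l,\qquad T_l=2\theta\,\Pi D_l-\zeta_lC_l.$$

We have $C_l\ge0$ by (7). Evaluate (5), at $\mu/\theta$, with its vector $\psi$ set to zero and a single nonzero $y_l=D_la$. The result is $a^TT_la/\lambda_l\ge0$, so $T_l\ge0$.

The bracketed terms in (8) are conditionally independent, with means $y_l=(D_l\otimes R_l)x$. Their conditional variances therefore add. Within each bracket, the cross term with $v_l(i)$ has mean zero. With $y=\sum_ly_l$, the bounds (3) give

$$\begin{aligned}
\mathrm E[\|\tilde\psi_i\|_K^2\mid\mathcal F_{i-1}]\le{}&\|x-y\|_K^2+\sum_l\Big[\zeta_l\,x^*(C_l\otimes R_l)x-\|y_l\|_K^2\Big]\\
&+\sum_l\zeta_l\sigma_l^2\,\mathbb 1^TC_l\mathbb 1.
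\end{aligned}\tag{12}$$

A real positive-semidefinite form remains non-negative after taking its Kronecker product with $I_M$. Thus (5) applies to the present block vectors. Note that

$$\|y_l\|_K^2=x^*(C_l\otimes R_l^2)x,\qquad
\hat e\triangleq y^*(\Pi\otimes I)x=\sum_lx^*(\Pi D_l\otimes R_l)x.$$

By (5) at $\mu/\theta$, the terms on the first line of the right side of (12) total at most

$$\|\psi\|_K^2-2\hat e+\sum_l\Big[\zeta_l\,x^*(C_l\otimes R_l)x+\lambda_l^{-1}x^*(T_l\otimes R_l^2)x\Big].$$

Since $T_l\ge0$ and $R_l^2\le\lambda_lR_l$, the last sum is at most $2\theta\hat e$. Also, $\mathbb 1^TT_l\mathbb 1\ge0$ gives $\zeta_l\mathbb 1^TC_l\mathbb 1\le2\theta\sum_kq_{l,k}$. Taking expectations and using $\mathrm E\hat e=e_i$ proves (11). □

### B. Mean-Square Performance

Joint excitation turns the energy loss in (11) into exponential decay.

*Lemma 2:* Under the hypotheses of Lemma 1 and Assumption 2, there are $C<\infty$ and $0<\rho<1$ with the following property. Every solution of (8), started at time $j$ from a square-integrable $\mathcal F_j$-measurable vector, satisfies

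$$\mathrm E\|\tilde\psi_i\|^2\le C\big(\rho^{i-j}\,\mathrm E\|\tilde\psi_j\|^2+\sigma^2\big),\qquad i\ge j.$$

The constants depend only on $A,S,\mu,\theta,K,\{\lambda_k,\zeta_k\},T$, and $\delta$.

*Proof:* The argument is given in Appendix I. □

*Theorem 1:* Let $A$ be primitive, let (1) and Assumption 1 hold, and suppose $\mu/\theta\in\mathcal R$ for some $0<\theta<1$.

(a) For every $n\ge1$,

$$\boxed{\frac1n\sum_{i=0}^{n-1}e_i\le\frac{\theta}{1-\theta}\sum_{l,k}q_{l,k}\sigma_l^2+\frac{\|w^o\|^2}{2(1-\theta)n}.}\tag{13}$$

(b) If Assumption 2 also holds, then

$$\mathrm E\|\tilde w_i\|^2\le C\big(\rho^i\|w^o\|^2+\sigma^2\big),\tag{14}$$

where $C$ and $\rho<1$ depend on the data only through $\{\lambda_k,\zeta_k\}$, $T$, and $\delta$.

(c) If Assumption 2 holds and the regressors and noises are jointly strictly stationary, then the MSD and EMSE of every node converge exponentially to finite limits.

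*Proof:* By (7), $\|\tilde\psi_{-1}\|_K^2=\|w^o\|^2$ and $K\ge0$. Summing (11) gives (a). Part (b) follows from Lemma 2 and $\tilde w_i=(P_2^T\otimes I)\tilde\psi_i$.

For (c), let $\tilde\psi_i'$ solve (8) with the same data, but started one step later, from $\tilde\psi_0'=\mathbb 1\otimes w^o$. By stationarity, $\tilde w_i'$ has the law of $\tilde w_{i-1}$. The difference $\tilde\psi_i-\tilde\psi_i'$ solves (8) without noise. It therefore decays exponentially in $L^2$, by Lemma 2 with $\sigma=0$. Hence consecutive values of $(\mathrm E\|\tilde w_{k,i}\|^2)^{1/2}$ differ by exponentially small amounts, which proves convergence of the MSD. The same argument applies to the EMSE, because

$$\mathrm E|u_{k,i}(\tilde w_{k,i-1}-\tilde w_{k,i-1}')|^2\le\lambda_k\,\mathrm E\|\tilde w_{k,i-1}-\tilde w_{k,i-1}'\|^2.\qquad\square$$

### C. Divergence Outside the Region

Let $S=I$. If (6) has no solution, there is a configuration of error vectors that reproduces itself on a larger scale. We write $\mathrm{Gram}\{z_k\}$ for the matrix with entries $z_k^Tz_l$.

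*Lemma 3:* Suppose $S=I$ and $\mu\notin\mathcal R$. There are $r>1$ and vectors $\psi_k,y_k\in\mathbb R^{2N}$, $k=1,\ldots,N$, with the $\psi_k$ not all zero, such that $x_k=\sum_la_{l,k}\psi_l$ and $p_k=x_k^Ty_k$ satisfy

$$\|y_k\|^2\le\mu_k\lambda_kp_k,\tag{15}$$

$$\mathrm{Gram}\{x_k-y_k\}+\mathrm{diag}\{\mu_k\zeta_kp_k-\|y_k\|^2\}=r\,\mathrm{Gram}\{\psi_k\}.\tag{16}$$

*Proof:* The argument is given in Appendix II. □

We shall make $y_k$ the mean update at node $k$, and direct the random part of that update into unused coordinates. By (16), the new configuration is then an enlarged and rotated copy of the old one. Rotating the regressor laws along with it allows the step to be repeated.

*Theorem 2:* Let $A$ be primitive, $S=I$, and $\mu\notin\mathcal R$. Suppose

$$M\ge2N+\sum_k\lceil m_k\rceil.\tag{17}$$

Let the noises be zero-mean, independent over nodes, and i.i.d. in time, with variances $\sigma_k^2>0$. Then there is a real regressor process, independent of the noises, such that:

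(a) Assumptions 1 and 2 hold, the latter with $T=1$.

(b) The process is strictly stationary and uniformly mixing at a geometric rate. Each $u_{k,i}$ is uniform on the sphere $\|u\|^2=\zeta_k$.

(c) For every $w^o$, the quantity $\mathrm E\|\tilde w_i\|^2$ grows at least exponentially.

*Proof:* Place the vectors of Lemma 3 in the first $2N$ coordinates of $\mathbb R^M$. By (17), each node $k$ can be assigned its own block of $\lceil m_k\rceil$ further coordinates.

*1) One step.* Put $f_k=y_k/\sqrt{\mu_kp_k}$ if $y_k\ne0$, and $f_k=0$ otherwise. By (15), this is well defined and $\|f_k\|^2\le\lambda_k$. Independently for each $k$, draw $g_k$ uniformly from the signed coordinate vectors of block $k$, and set

$$\bar u_k^T=f_k+\sqrt{\zeta_k-\|f_k\|^2}\;g_k.\tag{18}$$

Then $\|\bar u_k\|^2=\zeta_k$. If $J_k$ is the projection onto block $k$, then

$$\mathrm E\,\bar u_k^T\bar u_k=f_kf_k^T+\frac{\zeta_k-\|f_k\|^2}{\lceil m_k\rceil}J_k\le\lambda_kI,$$

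since the two terms have orthogonal ranges. Because $\bar u_kx_k=\sqrt{p_k/\mu_k}$, we also have

$$(I-\mu_k\bar u_k^T\bar u_k)x_k=x_k-y_k-\sqrt{\mu_k\zeta_kp_k-\|y_k\|^2}\;g_k.$$

The $g_k$ are orthonormal and are orthogonal to all $x_l$ and $y_l$. By (16), the vectors just displayed have Gram matrix $r\,\mathrm{Gram}\{\psi_k\}$ for *every* outcome $g=(g_1,\ldots,g_N)$. For each of these finitely many outcomes, we can therefore choose an orthogonal matrix $Q(g)$ such that

$$(I-\mu_k\bar u_k^T\bar u_k)x_k=\sqrt r\,Q(g)\psi_k,\qquad k=1,\ldots,N.\tag{19}$$

*2) The process.* Choose $0<\epsilon<1$ with $r'\triangleq(1-\epsilon)^Nr>1$. Independently over $k$ and $i$, draw $\bar u_{k,i}$ from (18) with probability $1-\epsilon$. Otherwise, draw it uniformly from the sphere $\|u\|^2=\zeta_k$. If all nodes use (18) at time $i$, let $Q_i$ be the corresponding $Q(g)$. If not, let $Q_i$ be an independent Haar-distributed orthogonal matrix. With an independent Haar matrix $O_{-1}$, define

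$$u_{k,i}=\bar u_{k,i}O_{i-1}^T,\qquad O_i=O_{i-1}Q_i.$$

Let $\mathcal F_i$ be generated by $O_{-1}$ and all draws and noises up to time $i$. Given $\mathcal F_{i-1}$, the data of different nodes are independent. Furthermore, $\|u_{k,i}\|^2=\zeta_k$ and, since $M\ge m_k$,

$$(\epsilon\zeta_k/M)\,I\le R_{k,i}\le\lambda_kI.$$

This proves (a).

Every $O_i$ is Haar distributed and independent of later draws, which gives stationarity and the stated marginal law. Once a Haar factor $Q_j$ occurs, $O_j$ is independent of the preceding history. Hence the conditional law of $O_{i+n}$ given $\mathcal F_i$ is within $(1-\epsilon)^{Nn}$ of Haar measure in total variation. The regressors after time $i+n$ are functions of $O_{i+n}$ and fresh draws, so the same bound holds for their joint law. This proves (b).

*3) Growth.* The rotated errors $\bar\psi_{k,i}=O_i^T\tilde\psi_{k,i}$ obey

$$\bar\psi_{k,i}=Q_i^T(I-\mu_k\bar u_{k,i}^T\bar u_{k,i})\sum_la_{l,k}\bar\psi_{l,i-1}-\mu_kQ_i^T\bar u_{k,i}^Tv_k(i).$$

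Write this as $\bar\psi_i=\mathcal B_i\bar\psi_{i-1}+\xi_i$. The matrices $\mathcal B_i$ are i.i.d., each is independent of $\bar\psi_{i-1}$, and $\xi_i$ is uncorrelated with $\mathcal B_i\bar\psi_{i-1}$.

The covariance of $\xi_i$ is block diagonal. Restricting to the event that $Q_i$ is a Haar draw shows that its $k$th block is at least $(\epsilon\mu_k^2\sigma_k^2\zeta_k/M)I$. Thus $\mathrm E\bar\psi_0\bar\psi_0^*\ge cI$ for some $c>0$.

By (19), with probability at least $(1-\epsilon)^N$, the matrix $\mathcal B_i$ multiplies the fixed nonzero vector $\mathrm{col}\{\psi_k\}$ by $\sqrt r$. Therefore

$$\mathrm E\|\tilde\psi_i\|^2=\mathrm E\|\bar\psi_i\|^2\ge c\,\mathrm E\|\mathcal B_i\cdots\mathcal B_1\|_F^2\ge c\,(r')^i.$$

Finally, (10) and $\tilde\phi_i=(P_1^T\otimes I)\tilde w_i$ give $\mathrm E\|\tilde\psi_{i+1}\|^2\le C(\mathrm E\|\tilde w_i\|^2+\sigma^2)$. This proves (c). □

Together, the two theorems give the following characterization.

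*Corollary 1:* Let $A$ be primitive and $S=I$. The interior of $\mathcal R$ is the largest open set of step-size vectors for which the MSD stays bounded for every filter length and every data process satisfying (1) and Assumptions 1 and 2.

## IV. Role of the Weighting Matrices

### A. An Explicit Test at Each Node

For $0\le\beta<1$, define

$$K_\beta=(1-\beta)\sum_{t\ge1}\beta^{t-1}A^t\,\Pi\,(A^T)^t.$$

For symmetric $A$, this is the weighting matrix of [8], up to normalization. Jensen's inequality gives $A\Pi A^T\le\Pi$ and $\pi\pi^T\le\Pi$, so $\pi\pi^T\le K_\beta\le\Pi$. With $x=A^T\psi$, the definition also gives

$$\|\psi\|_{K_\beta}^2=(1-\beta)\|x\|_\Pi^2+\beta\|x\|_{K_\beta}^2.\tag{20}$$

For $y_l$ as in (5), put $Y_l=\sum_{k:s_{l,k}>0}\pi_ky_{l,k}^2/s_{l,k}$. Let $n_l(\beta)$ be the largest constant such that $n_l(\beta)\|y_l\|_{K_\beta}^2\le Y_l$ for all such $y_l$. When $S=I$,

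$$n_k(\beta)=\pi_k/[K_\beta]_{kk}\in[1,\,1/\pi_k].$$

This extends the effective number of neighbors of [8] to directed weights.

*Lemma 4:* Let $\bar\mu_l=\max\{\mu_k:s_{l,k}>0\}$. Then $\mu\in\mathcal R$ if, for some $\beta\in[0,1)$,

$$\boxed{\bar\mu_l\left[\frac{\lambda_l}{1-\beta}+\frac{\zeta_l-\lambda_l}{n_l(\beta)}\right]\le2,\qquad l=1,\ldots,N.}\tag{21}$$

*Proof:* Take $K=K_\beta$ and $\Delta=\Pi-K\ge0$. By (20), the first three terms of (5) equal

$$(1-\beta)\|x\|_\Delta^2-2y^T\Delta x-\|y\|_K^2.$$

Completing the square in $x$ bounds this expression from below by

$$-\frac{\|y\|_\Delta^2}{1-\beta}-\|y\|_K^2\ge-\frac{\|y\|_\Pi^2}{1-\beta}.$$

Since $\sum_ls_{l,k}=1$, the Cauchy–Schwarz inequality gives $\|y\|_\Pi^2\le\sum_lY_l$. Hence the left side of (5) is at least

$$\sum_lY_l\left[\frac2{\bar\mu_l\lambda_l}-\frac{m_l-1}{n_l(\beta)}-\frac1{1-\beta}\right]\ge0.\qquad\square$$

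For the rest of this section and in Section V, we take $S=I$.

### B. Comparison with the Stand-Alone Condition

For independent data with covariances $R_k$, stability of the matrix $\bar F$ of [1] requires stability of the self-adjoint maps

$$X\mapsto\mathrm E[(I-\mu_ku_{k,i}^*u_{k,i})X(I-\mu_ku_{k,i}^*u_{k,i})].\tag{22}$$

The Rayleigh quotient at $X=I$ then gives $\mu_k\mathrm E\|u_{k,i}\|^4<2\,\mathrm{Tr}R_k$. If the second bound in (3) is an equality, this reads $\mu_k<2/\zeta_k$. Thus [1, Theorem 2] cannot certify all independent laws within our moment bounds at any larger step-size.

By contrast,

$$\frac1{n_k(0)}=\sum_l\frac{a_{k,l}^2\pi_l}{\pi_k}\le a_{\max}\triangleq\max_{k,l}a_{k,l}.$$

Taking $\beta=0$ in (21), we see that Theorem 1 already applies whenever

$$\mu_k<\frac2{\lambda_k+a_{\max}(\zeta_k-\lambda_k)},\qquad k=1,\ldots,N.\tag{23}$$

This bound is never below $2/\zeta_k$, and is strictly larger when $a_{\max}<1$ and $\lambda_k<\zeta_k$.

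For Gaussian regressors the comparison can be made law by law. The Rayleigh quotient of (22) at $I$ implies $\mu_k\mathrm{Tr}R_k<2$. At the projection onto a principal eigenvector of $R_k$, it implies $(1+b)\mu_k\lambda_k<2$. Adding these inequalities gives $\mu_k(\lambda_k+\zeta_k)<4$. Hence, if $a_{\max}\le1/2$, the range (23) contains every step-size certified by [1, Theorem 2].

### C. Comparison with a Fusion Center

Combining (7) with the lower right block of (6) gives

$$\mathrm{diag}\left\{\frac{2\pi_k}{\mu_k\lambda_k}-(m_k-1)\pi_k^2\right\}\ge\pi\pi^T.$$

Equivalently,

$$\sum_k\frac{\pi_k\mu_k\lambda_k}{2-\pi_k\mu_k(\zeta_k-\lambda_k)}\le1,\quad\text{with all denominators positive}.\tag{24}$$

This is an outer bound on $\mathcal R$ for every network. It equals $\mathcal R$ when $A=\pi\mathbb 1^T$, because $K=\pi\pi^T$ then makes the other blocks of (6) vanish. For identical nodes and uniform $\pi$, it reduces to the known mini-batch limit $2/[\lambda+(\zeta-\lambda)/N]$ [19].

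### D. Comparison with Independent White Regressors

Let all nodes have the same bounds $\lambda<\zeta$ and the same step-size $\mu$. Write $m=\zeta/\lambda$ and $h=\mu\lambda$. Suppose that $n_k(\beta)=n(\beta)$ does not depend on $k$, for each $\beta$. This holds whenever $A$ is invariant under a transitive group of permutations.

Consider i.i.d. regressors that meet both bounds in (3) with equality. One example is $M=1$, with $u^2=\zeta$ with probability $1/m$ and $u=0$ otherwise. For these data, without noise, (12) is an equality. For $0<h<2$ and $\beta=(1-h)^2$, it combines with (20) to give

$$\mathrm E\|\tilde\psi_i\|_{K_\beta}^2=\mathrm E\|\tilde\psi_{i-1}\|_{K_\beta}^2-h\left[2-h-\frac{(m-1)h}{n(\beta)}\right]\mathrm E\|\tilde\phi_{i-1}\|_\Pi^2.\tag{25}$$

Let $h^\circ=\mu^\circ\lambda$ be the smallest root in $(0,2)$ of

$$h\left[1+\frac{m-1}{n((1-h)^2)}\right]=2.\tag{26}$$

Such a root exists by continuity and the bounds $1\le n\le1/\pi_k$. By (25), the noise-free mean-square errors are summable for $h<h^\circ$, while their weighted energy is conserved at $h=h^\circ$. So $\mu^\circ$ is the step-size at which stability is first lost for independent white data. For regular symmetric networks, (26) is the threshold given by the rate equation of [8].

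*Theorem 3:* Let $A$ be primitive and $S=I$, with common bounds $\lambda<\zeta$ and a common step-size. If $n_k(\beta)$ does not depend on $k$ for any $\beta$, then

$$\boxed{\tfrac45\,\mu^\circ\le\mu^\star\le\mu^\circ.}\tag{27}$$

The constant $4/5$ is the best possible. If $A$ is circulant, with eigenvalues $\alpha_1,\ldots,\alpha_N$, then

$$\frac2{\mu^\star\lambda}=\min_{d\ge1}\left[d+\frac{m-1}N\sum_{j=1}^N\kappa(|\alpha_j|^2,d)\right],\tag{28}$$

where $\kappa(\gamma,d)$ is the smaller root of the polynomial

$$t^2-[(1-\gamma)d+2\gamma]\,t+\gamma.\tag{29}$$

*Proof:* If $\mu^\circ<\mu^\star$, Theorem 1(b) would make the noise-free errors decay at $\mu^\circ$. This contradicts (25) when $w^o\ne0$. Hence $\mu^\star\le\mu^\circ$.

For the lower bound, let $h=h^\circ$ and $\beta=(1-h)^2$. Then $1-\beta=h(2-h)$, and (26) gives $(m-1)/n(\beta)=(2-h)/h$. We use the inequality $t+1/t\le5/2$ on $[1,2]$. If $h\le1$, Lemma 4 yields

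$$\frac2{\mu^\star\lambda}\le\frac1h\left[\frac1{2-h}+(2-h)\right]\le\frac5{2h}.$$

If $h>1$, the inequality $K_\beta\ge(1-\beta)K_0$ gives $(m-1)/n(0)\le1/h^2$. Lemma 4 with parameter $0$ then yields

$$\frac2{\mu^\star\lambda}\le\frac1h\left[h+\frac1h\right]\le\frac5{2h}.$$

This proves (27).

Now let $A$ be circulant. Averaging a solution of (6) over cyclic shifts gives a circulant solution. Let $\kappa_j$ be the eigenvalues of $NK$, and put

$$d=\frac2{\mu\lambda}-\frac{m-1}N\sum_j\kappa_j.$$

The Fourier transform reduces (6) to

$$\begin{bmatrix}(1-|\alpha_j|^2)\kappa_j&\alpha_j(1-\kappa_j)\\ \bar\alpha_j(1-\kappa_j)&d-\kappa_j\end{bmatrix}\ge0,\qquad j=1,\ldots,N.$$

The eigenvalue $\alpha_j=1$ forces $\kappa_j=1$ and $d\ge1$. Each determinant is the negative of (29), evaluated at $t=\kappa_j$ and $\gamma=|\alpha_j|^2$. Thus $\kappa_j\ge\kappa(|\alpha_j|^2,d)$, and $2/(\mu\lambda)$ is at least the minimum in (28).

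Conversely, fix $d\ge1$. The polynomial (29) is non-negative at $0$ and non-positive at $\gamma$, so $0\le\kappa(\gamma,d)\le\gamma$. The choice $\kappa_j=\kappa(|\alpha_j|^2,d)$ therefore gives matrices with non-negative diagonals and zero determinants. It defines a real symmetric $K$, because conjugate Fourier modes receive equal values. This proves (28).

The optimality of $4/5$ is established in Section V-A. □

## V. Examples

### A. The Constant 4/5 Is Optimal

Let $A=\frac12(I+\mathbb 1\mathbb 1^T/N)$ and $m=3N^2+1$. One eigenvalue of $A$ is $1$, and the others are $1/2$. From (29) and $0\le\kappa\le\gamma$,

$$\frac1{3d+2}\le\kappa(1/4,d)\le\frac1{3d}.$$

Hence (28) gives

$$\frac2{\mu^\star\lambda}=3N+\min_{d\ge1}\big[d+3N(N-1)\,\kappa(1/4,d)\big]=5N+O(1).$$

For the white benchmark,

$$\frac1{n(\beta)}=\frac1N+\frac{N-1}N\cdot\frac{1-\beta}{4-\beta}.$$

Equation (26) shows that $t=Nh^\circ$ is at most $2/3$ and satisfies $3t+2t^2=2+O(1/N)$. Thus $t\to1/2$, and $\mu^\star/\mu^\circ\to4/5$.

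### B. A Directed Network of In-Degree Two

Let $N\ge4$ be a power of two, and label the nodes modulo $N$. Let node $k$ average the estimates of nodes $2k$ and $2k+1$ with equal weights. This de Bruijn matrix is primitive and doubly stochastic, but not normal.

Every row of $A^t$ has squared norm $\max\{2^{-t},1/N\}$. Thus (27) applies when $\lambda<\zeta$, and $1/n(\beta)\le(1-\beta)+1/N$. Choosing $1-\beta=m^{-1/2}$ in (21) gives

$$\mu^\star\ge\frac2{2\sqrt{\lambda\zeta}+\zeta/N}.$$

For $N\ge\sqrt m$, this is at least $\sqrt m/3$ times the stand-alone limit $2/\zeta$. The gain is unbounded as $m$ grows, and it holds for all data satisfying Assumptions 1 and 2.

### C. Unequal Influence

The comparison (27) can fail when the $n_k$ differ. Take $A=\pi\mathbb 1^T$, with $\pi_1=N^{-1/2}$ and the other entries equal, and let $m=N$.

With independent white regressors, the noise-free MSD is multiplied at each step by $(1-h)^2+(m-1)h^2\|\pi\|^2$. Since $\|\pi\|^2\le2/N$, it decays for all $h<2/3$. However, the first term of (24) alone forces $\mu^\star\lambda\le2/\sqrt N$. On general networks, therefore, the white benchmark cannot replace (6), even up to a constant factor.

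## VI. Conclusion

For primitive weights, we extended the mean-square convergence theorem of [1] to temporally dependent, jointly exciting data that are conditionally independent across nodes and have bounded conditional moments. The new step-size condition accounts for the averaging steps. Without measurement sharing, a single LMI of order $2N$ determines, up to its boundary, the region that is stable for all such data and all filter lengths.

We have not proved necessity when measurements are shared or when $M$ is below the threshold (17). The boundary of $\mathcal R$ is also left undecided. Finally, $\mathcal R$ is a worst-case region, so a particular data process may be stable outside it.

## Appendix I
## Proof of Lemma 2

Below, $C$ denotes constants that do not depend on an integer $n$ to be chosen, and $C_n$ denotes constants that may depend on it. Put

$$\varepsilon_n=\sup_{t\ge n}\|(A^T)^t-\mathbb 1\pi^T\|^2,$$

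so that $\varepsilon_n\to0$. Fix $i$, let $i'=i+n+T$, and define

$$z=\sum_k\pi_k\tilde\psi_{k,i},\qquad H=\sum_{t=i+1}^{i'}(e_t+\sigma^2).$$

Let $i+n<t\le i'$. Each of $\tilde\psi_t$ and $\tilde\phi_{t-1}$ equals $((A^T)^{t-i}\otimes I)\tilde\psi_i$ plus at most $n+T$ increments $\tilde\psi_s-\tilde\phi_{s-1}$, each multiplied by a power of $A^T\otimes I$. By (10),

$$\mathrm E\|\tilde\psi_t-\mathbb 1\otimes z\|^2+\mathrm E\|\tilde\phi_{t-1}-\mathbb 1\otimes z\|^2\le4\varepsilon_n\mathrm E\|\tilde\psi_i\|^2+C_nH.\tag{30}$$

For each $l$, choose $k$ with $s_{l,k}>0$. Then

$$\mathrm E\,z^*R_{l,t}z\le\frac{2e_t}{q_{l,k}}+2\lambda_l\,\mathrm E\|\tilde\phi_{k,t-1}-z\|^2.$$

Since $z$ is $\mathcal F_{i+n}$-measurable, (4) and (30) imply

$$\delta\,\mathrm E\|z\|^2\le\sum_{t=i+n+1}^{i'}\sum_l\mathrm E\,z^*R_{l,t}z\le C\varepsilon_n\mathrm E\|\tilde\psi_i\|^2+C_nH.$$

Using (30) once more, we obtain

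$$\mathrm E\|\tilde\psi_{i'}\|^2\le C\varepsilon_n\mathrm E\|\tilde\psi_i\|^2+C_nH.\tag{31}$$

Fix $n$ so that $C\varepsilon_n\le1/2$ in (31). With the constant $C_n$ of (31), define

$$U_i=\mathrm E\|\tilde\psi_i\|^2+\frac{C_n}{2(1-\theta)}\,\mathrm E\|\tilde\psi_i\|_K^2.$$

Sum (11) from $i+1$ to $i'$, multiply by $C_n/[2(1-\theta)]$, and add (31). The terms $e_t$ cancel, leaving

$$U_{i'}\le U_i-\tfrac12\mathrm E\|\tilde\psi_i\|^2+C'\sigma^2$$

for a constant $C'$. Since $K\ge0$, we have $\mathrm E\|\tilde\psi_i\|^2\le U_i\le C''\mathrm E\|\tilde\psi_i\|^2$ for some $C''\ge1$. Therefore

$$U_{i+n+T}\le\Big(1-\frac1{2C''}\Big)U_i+C'\sigma^2.$$

Iteration proves the claim at the times $j+p(n+T)$, $p=0,1,\ldots$. The remaining times are covered by fewer than $n+T$ applications of (10). □

## Appendix II
## Proof of Lemma 3

Write $h_k=\mu_k\lambda_k$ and $\nu_k=\mu_k\zeta_k$. We assume that the required vectors exist for no $r>1$, and deduce that $\mu\in\mathcal R$.

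Let $\mathcal G$ be the set of real positive-semidefinite $2N\times2N$ matrices with unit trace. Each $G\in\mathcal G$ is the Gram matrix of some $\psi_1,\ldots,\psi_N,y_1,\ldots,y_N\in\mathbb R^{2N}$. Let $\Gamma_r(G)$ be the left side of (16) minus its right side, and put $\omega_k(G)=h_kp_k-\|y_k\|^2$. Both are linear in $G$.

If all $\psi_k$ vanish, then $\omega(G)\ge0$ forces all $y_k$ to vanish, contrary to $\mathrm{Tr}\,G=1$. Our assumption therefore says that the compact convex set

$$\{(\Gamma_r(G),\omega(G)):G\in\mathcal G\}$$

is disjoint from the closed convex cone $\{0\}\times\mathbb R_+^N$. Strict separation provides a symmetric $K$ and a vector $\tau\ge0$ such that

$$\mathrm{Tr}[K\Gamma_r(G)]+\tau^T\omega(G)<0\qquad\text{for all }G\in\mathcal G.$$

Restrict this inequality to rank-one $G$. For all $\psi,y\in\mathbb R^N$, with $x=A^T\psi$, it gives

$$\|x-y\|_K^2-r\|\psi\|_K^2+\sum_k\Big[(\nu_kK_{kk}+h_k\tau_k)x_ky_k-(K_{kk}+\tau_k)y_k^2\Big]\le0.\tag{32}$$

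Taking $y=0$ and iterating shows that $K\ge r^{-t}A^tK(A^T)^t$. The right side tends to zero, so $K\ge0$.

Normalize so that $\|K\|_F+\|\tau\|=1$, and let $r\downarrow1$ along a subsequence on which $(K,\tau)$ converges. The limit is nonzero, has $K\ge0$ and $\tau\ge0$, and satisfies (32) with $r=1$. Define

$$c_k=\tfrac12(\nu_kK_{kk}+h_k\tau_k)\ge0.$$

The vector $c$ is nonzero. Otherwise $\tau$ and the diagonal of $K\ge0$ would vanish, and so would $K$.

For $r=1$, the non-positive form (32) vanishes at $(\psi,y)=(\mathbb 1,0)$. Its gradient must vanish there as well. The derivative in $y$ gives $K\mathbb 1=c$, and the derivative in $\psi$ gives $AK\mathbb 1=K\mathbb 1$. Hence $Ac=c$, and $c$ is a positive multiple of $\pi$. Rescale $(K,\tau)$ so that $c=\pi$. Then

$$\nu_kK_{kk}+h_k\tau_k=2\pi_k,\qquad K_{kk}+\tau_k=\frac{2\pi_k}{h_k}-(m_k-1)K_{kk}.$$

Substituting these identities into (32), with $r=1$, gives (5) for $S=I$. Thus $\mu\in\mathcal R$. □
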